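# Equal-weight Monte Carlo on compact complex manifolds, and Bergman ensembles without regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Monte Carlo integration with Bergman ensembles needs its importance weights, or a smooth target measure. It needs neither. In complex dimension $d$, a probability measure that charges no proper analytic subset is the exact marginal of one Bergman ensemble of each large degree. We prove that the plain average of a Lipschitz function over its $N$ nodes has Gaussian tails and mean squared error $O(N^{-1-1/d})$, with a sharp constant that does not depend on the measure. Our main result is a central limit theorem for Bergman ensembles with arbitrary, degree-dependent weights, whose hypotheses concern only the one-point function. As a consequence, Berman's central limit theorem for a positively curved metric holds for every reference measure with an almost everywhere positive density, whatever its singular part.

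## 1 Introduction

Determinantal point processes (DPPs) provide random quadrature nodes whose repulsion lowers the variance. On a compact complex manifold of dimension $d$, Lemoine and Bardenet (2024) draw $N$ nodes from the DPP of a Bergman kernel $B$, and estimate $\int f\,\mathrm d\mu$ by $\sum_i f(X_i)/B(X_i,X_i)$. When $\mu$ has a smooth positive density, the error is asymptotically Gaussian, with variance of the order $N^{-1-1/d}$ that Bakhvalov (1959) showed to be optimal.

The weights $1/B(X_i,X_i)$ have a cost. The limiting variance is the Dirichlet energy of $f$ multiplied by the density of $\mu$. Even for $f=1$, it is unbounded as this density ranges over smooth functions with values in $[1/2,2]$. If the density jumps, the rate itself can be lost (Section 5).

Can one move the weights into the law of the nodes, and does the roughness of $\mu$ then disappear from the error? Balanced metrics do the first part. The resulting kernels, however, belong to rough measures and to metrics that change with $N$, for which the usual asymptotic expansions are not available. We answer the second part by analysing fluctuations without expanding these kernels.

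### 1.1 Main results

Let $L$ be a positive line bundle over a compact connected complex manifold $\mathcal M$ of dimension $d$. Fix a smooth weight $\phi_0$ with $\omega_0=\mathrm{dd}^c\phi_0>0$, where $\mathrm{dd}^c=\frac{i}{2\pi}\partial\bar\partial$, and set
$$V=\int_{\mathcal M}\frac{\omega_0^d}{d!},\qquad \lambda=\frac{\omega_0^d}{d!\,V},\qquad N_k=\dim H^0(\mathcal M,L^k)\sim Vk^d .$$
We always take $k$ so large that $L^k$ is very ample.

A *reference measure* is a finite positive measure $\nu$ whose support lies in no proper analytic subset. Let $B$ be the Bergman kernel of $(k\phi_0,\nu)$, and let $(X_1,\dots,X_{N_k})$ be the corresponding DPP, the *Bergman ensemble*. Put
$$Q_k(f)=\frac1{N_k}\sum_{i=1}^{N_k}f(X_i),\qquad \beta_{k,\nu}=\frac{B(x,x)}{N_k}\,\nu ,$$
so that $\mathbb E\,Q_k(f)=\int f\,\mathrm d\beta_{k,\nu}$. A change of Hermitian metric can be absorbed into $\nu$. Letting $\nu$ depend on $k$ therefore covers all weights.

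To measure distances, fix a holomorphic embedding $\iota:\mathcal M\to\mathbb{CP}^n$. Let $\hat x$ be a unit vector representing $\iota(x)$, and let $\mathrm{Lip}(f)$ be the Lipschitz constant for the chordal distance
$$\delta(x,y)=\big(1-|\langle\hat x,\hat y\rangle|^2\big)^{1/2}.$$
Write $E=\iota^*\mathcal O(1)$, $\theta=\iota^*\omega_{\rm FS}$, $N_k'=\dim H^0(\mathcal M,L^k\otimes E)$ and $\kappa=d\,(E\cdot L^{d-1})/(L^d)$. By Riemann–Roch, $k(1-N_k/N_k')\to\kappa$, so that
$$\varepsilon_k:=\frac12\Big(\frac1{N_k}-\frac1{N_k'}\Big)\sim\frac{\kappa V^{1/d}}2\,N_k^{-1-1/d}.$$

**Theorem 1.1.** *For every $k$, every reference measure, and every Lipschitz map $f$ from $\mathcal M$ to a Euclidean space,*
$$\mathbb E\,|Q_k(f)-\mathbb E\,Q_k(f)|^2\le\varepsilon_k\,\mathrm{Lip}(f)^2. \tag{1}$$
*If $f$ is real-valued and $r>0$, then*
$$\mathbb P\big(|Q_k(f)-\mathbb E\,Q_k(f)|\ge r\big)\le 2\exp\Big(-\frac{r^2}{2\varepsilon_k\mathrm{Lip}(f)^2}\Big).$$
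*Equality holds in (1), for every $k$, for the unitarily invariant ensemble on $\mathbb{CP}^d$ with $L=\mathcal O(1)$, $\iota=\mathrm{id}$ and $f(x)=\hat x\hat x^*$.*

We turn to the limit law. Let $\mu=\rho\lambda$ be a probability measure with $\rho\in L^1(\lambda)$. There is a closed positive current $T\in c_1(L)$ whose absolutely continuous part solves $T_{\rm ac}^d=\rho\,\omega_0^d$, and $\omega_\mu:=T_{\rm ac}$ is unique $\mu$-almost everywhere (Proposition 3.5). For smooth positive $\rho$, this is the Kähler form of Yau (1978). With $|\partial f|_\omega^2=\mathrm{tr}_\omega(\mathrm df\wedge \mathrm d^cf)$, define
$$\sigma_\mu^2(f)=V^{1/d}\int|\partial f|^2_{\omega_\mu}\,\mathrm d\mu,\qquad \Delta(\mu)=\kappa-\int\mathrm{tr}_{\omega_\mu}\theta\,\mathrm d\mu .$$
We call $\Delta(\mu)$ the *defect* of $\mu$. It is nonnegative. Up to a constant factor, it is the amount by which $\int_{\{\rho>0\}}\omega_\mu^{d-1}\wedge\theta$ falls short of its cohomological value.

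**Theorem 1.2.** *Let $(\nu_k)$ be any reference measures such that $\beta_{k,\nu_k}\to\mu=\rho\lambda$ in total variation. For a real $f\in\mathscr C^1(\mathcal M)$, set*
$$Y_k=N_k^{\frac12+\frac1{2d}}\big(Q_k(f)-\mathbb E\,Q_k(f)\big).$$

*(i) We have*
$$\sigma^2_\mu(f)\le\liminf_k\mathrm{Var}\,Y_k\le\limsup_k\mathrm{Var}\,Y_k\le\sigma_\mu^2(f)+\tfrac12V^{1/d}\Delta(\mu)\,\mathrm{Lip}(f)^2 .$$

*(ii) Assume that $\Delta(\mu)=0$, or that $d=1$ and $\rho>0$ almost everywhere in a neighbourhood of $\operatorname{supp}f$. Then*
$$Y_k\xrightarrow{(d)}\mathcal N\big(0,\sigma_\mu^2(f)\big). \tag{2}$$

*(iii) If $d\ge2$ and $\mu(\mathrm df\neq0)>0$, then $Y_k/\sqrt{\mathrm{Var}\,Y_k}\xrightarrow{(d)}\mathcal N(0,1)$, whatever the defect.*

*Conversely, if $\Delta(\mu)>0$, then (2) fails for some such sequence $(\nu_k)$ and some smooth $f$.*

In particular, the vanishing of the defect does not depend on $\iota$. The next statement describes cases where it vanishes.

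**Proposition 1.3.**

*(a) If $d=1$, then $\sigma^2_\mu(f)=\int_{\{\rho>0\}}\mathrm df\wedge\mathrm d^cf$ and $\Delta(\mu)=V^{-1}\int_{\{\rho=0\}}\theta$. Hence $\Delta(\mu)=0$ exactly when $\rho>0$ almost everywhere.*

*(b) In any dimension, $\Delta(\mu)=0$ if $\rho$ is positive and Lipschitz.*

*(c) In any dimension, $\Delta$ vanishes on a dense $G_\delta$ subset of the positive continuous probability densities, for the uniform topology.*

These conditions bear on the limit $\mu$ only. The measures $\nu_k$ remain arbitrary.

### 1.2 Equal weights and universality

If a probability measure $\mu$ charges no proper analytic subset, exactly one Bergman ensemble of degree $k$ satisfies $\beta_{k,\nu}=\mu$ (Lemma 2.2). We call it the *balanced ensemble* of $\mu$. It answers our question.

**Corollary 1.4.** *Under the balanced ensemble of $\mu$, the average $Q_k(f)$ is unbiased for $\int f\,\mathrm d\mu$, and*
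$$\mathbb E\Big|Q_k(f)-\int f\,\mathrm d\mu\Big|^2\le\varepsilon_k\,\mathrm{Lip}(f)^2 .$$
*If $\mu$ is absolutely continuous, parts (i)–(iii) of Theorem 1.2 apply to $Y_k=N_k^{1/2+1/(2d)}(Q_k(f)-\int f\,\mathrm d\mu)$.*

Lemoine and Bardenet point out that a smooth change of reference measure does not affect the limiting variance. For linear statistics, this universality requires no regularity.

**Corollary 1.5.** *Let $\phi$ be a smooth weight with $\mathrm{dd}^c\phi>0$, and let $\mu_{\rm eq}=(\mathrm{dd}^c\phi)^d/(d!\,V)$. Let $\nu$ be a finite positive measure whose absolutely continuous part has an almost everywhere positive density. Then the Bergman ensembles of $(k\phi,\nu)$ satisfy (2) with $\mu=\mu_{\rm eq}$, for every $f\in\mathscr C^1(\mathcal M)$.*

### 1.3 Relation to previous work

The central limit theorem of Berman (2018) assumes a $\mathscr C^{1,1}$ weight and a continuous volume form. It allows big line bundles and Lipschitz test functions in the bulk, so it is not contained in ours. In dimension one, the theorems of Rider and Virág (2007), Ameur et al. (2011) and Leblé and Serfaty (2018) also assume regular potentials. Kordyukov (2026) extends the weighted quadrature to symplectic manifolds, again with smooth data.

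On the real line, rough measures can be treated through recurrence coefficients and the Denisov–Rakhmanov theorem (Breuer and Duits, 2014, 2017). Bardenet and Hardy (2020) use this for product measures on a cube. Corollary 1.5 is the analogue on complex manifolds, where there is no three-term recurrence.

For smooth data, the order of magnitude in (1) follows from kernel estimates, with a constant that depends on the data (Lemoine, 2022). For Bernstein–Markov measures and big line bundles, Finski (2025) proved that $|B(x,y)|^2$ concentrates on the diagonal, and asked about rates. For ample bundles, Proposition 2.1 gives a sharp rate of concentration for all measures.

Balanced metrics for a fixed measure are due to Bourguignon et al. (1994) and Donaldson (2009). Hisamoto (2026) used the associated DPP and its exact marginals to estimate the metric entropy of Kähler potentials. Weak solutions of the Calabi–Yau equation are due, in this generality, to Guedj and Zeriahi (2007). Berman et al. (2013) proved that balanced metrics converge to them for measures of finite energy. We claim no novelty for these objects. To our knowledge, the bound (1) and the fluctuation results are new.

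### 1.4 Outline of the paper

Section 2 bounds a sum of variances from above by counting sections. Section 3 bounds each variance from below by a Cramér–Rao inequality, and shows that the two bounds differ by the defect. The statements above are proved in Section 4. Section 5 treats the sphere, and Section 6 lists what remains open.

## 2 Bergman ensembles

### 2.1 Definitions

Fix $k$ and $\nu$, and write $N=N_k$ and $\beta=\beta_{k,\nu}$. Let $S=(s_1,\dots,s_N)^T$ be an orthonormal basis of $H^0(\mathcal M,L^k)$ in $L^2(\nu)$. The ensemble has density $|\det(s_i(x_j))|^2_{k\phi_0}/N!$ with respect to $\nu^{\otimes N}$. Its kernel is $B(x,y)=\sum_i s_i(x)\otimes\overline{s_i(y)}$.

For a bounded real function $f$, let $\Lambda(f)=\sum_if(X_i)$. As for any projection DPP,
$$\mathrm{Var}\,\Lambda(f)=\frac12\iint(f(x)-f(y))^2|B(x,y)|^2\,\mathrm d\nu\,\mathrm d\nu=\sum_{i=1}^N\mathrm{dist}_{L^2(\nu)}\big(fs_i,H^0(\mathcal M,L^k)\big)^2. \tag{3}$$
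We use the normalization
$$v_k(f)=\frac kN\,\mathrm{Var}\,\Lambda(f),\qquad\text{so that}\qquad \mathrm{Var}\,Y_k=(V^{1/d}+o(1))\,v_k(f).$$

Let $(p_a)$ be the real coordinates of $x\mapsto\hat x\hat x^*$ in an orthonormal basis of the Hermitian matrices. They embed $\mathcal M$ smoothly in a Euclidean space, and
$$\sum_a(p_a(x)-p_a(y))^2=2\delta(x,y)^2,\qquad\sum_a\mathrm dp_a\wedge\mathrm d^cp_a=\theta. \tag{4}$$
By unitary invariance, it is enough to check the second identity at the origin of an affine chart of $\mathbb{CP}^n$. There, the coordinates with nonzero differential are $\sqrt2\,\mathrm{Re}\,\zeta_j$ and $\sqrt2\,\mathrm{Im}\,\zeta_j$ to first order, and both sides equal $\frac i{2\pi}\sum_j\mathrm d\zeta_j\wedge\mathrm d\bar\zeta_j$.

### 2.2 Second moment of the Bergman kernel

**Proposition 2.1.** *For every reference measure,*
$$\iint\delta(x,y)^2|B(x,y)|^2\,\mathrm d\nu(x)\,\mathrm d\nu(y)\le N_k\Big(1-\frac{N_k}{N_k'}\Big).$$

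*Proof.* Let $z_0,\dots,z_n\in H^0(\mathcal M,E)$ be the homogeneous coordinates, and give $E$ the metric for which $\sum_j|z_j|^2=1$. Let $\Gamma$ be the Gram matrix in $L^2(\nu)$ of the products $s_iz_j$. These are holomorphic sections of $L^k\otimes E$, so $\operatorname{rank}\Gamma\le N_k'$. Moreover, $\operatorname{tr}\Gamma=N$ and
$$\operatorname{tr}\Gamma^2=\iint|B(x,y)|^2\,|\langle\hat x,\hat y\rangle|^2\,\mathrm d\nu\,\mathrm d\nu=N-\iint\delta^2|B|^2\,\mathrm d\nu\,\mathrm d\nu .$$
The claim follows from $(\operatorname{tr}\Gamma)^2\le\operatorname{rank}\Gamma\cdot\operatorname{tr}\Gamma^2$. ∎

By (3) and (4), every sequence of reference measures therefore satisfies
$$\limsup_k\sum_av_k(p_a)\le\kappa. \tag{5}$$

### 2.3 Balanced ensembles

The next lemma is essentially that of Bourguignon et al. (1994) and Donaldson (2009). We give the proof under the hypothesis that we use.

**Lemma 2.2.** *If a probability measure $\mu$ charges no proper analytic subset, there is a reference measure $\nu$ with $\beta_{k,\nu}=\mu$. It is unique up to a constant factor.*

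*Proof.* Start from any basis $S$. For a positive Hermitian matrix $H$ of determinant one, set
$$\Phi(H)=\int\log\frac{S^*HS}{S^*S}\,\mathrm d\mu .$$
Let $C\neq0$ be Hermitian and traceless. In an eigenbasis of $C$, all coordinates of $S$ are nonzero $\mu$-almost everywhere. Hence $t\mapsto\Phi(e^{tC})$ is strictly convex, and its slope at $+\infty$ is the largest eigenvalue of $C$, which is positive. Since $\Phi(I)=0$, convexity and compactness of the sphere $\|C\|=1$ show that $\{\Phi\le0\}$ is compact. So $\Phi$ has a minimizer $H$.

Replace $S$ by $H^{1/2}S$. The critical point equation becomes
$$N\int \frac{SS^*}{S^*S}\,\mathrm d\mu=I.$$
This says that $S$ is orthonormal for $\nu=N|S|_{k\phi_0}^{-2}\,\mu$, and then $\beta_{k,\nu}=\mu$.

Conversely, if $\beta_{k,\nu}=\mu$, then any orthonormal basis for $\nu$ solves the same equation, and $\nu$ is given by the same formula. Up to a unitary matrix and a scalar, two solutions are related by $S'=e^{C/2}S$ with $C$ Hermitian and traceless. Then $t\mapsto\Phi(e^{tC})$ is critical at both $0$ and $1$, which forces $C=0$. ∎

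Equivalently, the smooth weight $\phi_k=k^{-1}\log(S^*S/N)$ satisfies $B_{(k\phi_k,\mu)}(x,x)=N$ everywhere. For this weight, the estimator of Lemoine and Bardenet is $Q_k(f)$.

### 2.4 Laplace transform of linear statistics

Tilting the law of the ensemble by $e^{s\Lambda(f)}$ gives the Bergman ensemble of $e^{sf}\nu$. We mark its variances and covariances by an index $s$. As in Berman (2018),
$$\frac{\mathrm d^2}{\mathrm ds^2}\log\mathbb E\,e^{s\Lambda(f)}=\mathrm{Var}_s\,\Lambda(f). \tag{6}$$

**Lemma 2.3.** *For real Lipschitz $f$ and $s\in\mathbb R$,*
$$\|\beta_{k,e^{sf}\nu}-\beta_{k,\nu}\|_{\rm TV}\le|s|\sqrt{N_k\varepsilon_k}\,\mathrm{Lip}(f), \tag{7}$$
$$e^{-2|s|\|f\|_\infty}\mathrm{Var}_0\,\Lambda(f)\le\mathrm{Var}_s\,\Lambda(f)\le e^{2|s|\|f\|_\infty}\mathrm{Var}_0\,\Lambda(f). \tag{8}$$

*Proof.* Let $h$ be measurable with $|h|\le1$. The derivative in $s$ of $\int h\,\mathrm d\beta_{k,e^{sf}\nu}$ is $N^{-1}\mathrm{Cov}_s(\Lambda(h),\Lambda(f))$. By (3), $\mathrm{Var}_s\Lambda(h)\le N$. By (3) and Proposition 2.1, $\mathrm{Var}_s\Lambda(f)\le N^2\varepsilon_k\mathrm{Lip}(f)^2$. Cauchy–Schwarz gives (7).

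The last expression in (3) is the trace of the Hermitian form $\sigma\mapsto\mathrm{dist}(f\sigma,H^0)^2$ relative to the form $\sigma\mapsto\|\sigma\|^2$. Tilting changes each form by a factor between $e^{-|s|\|f\|_\infty}$ and $e^{|s|\|f\|_\infty}$. This gives (8). ∎

## 3 Variance of linear statistics

Throughout this section, $\beta_k=\beta_{k,\nu_k}$ converges to $\mu=\rho\lambda$ in total variation, and $f\in\mathscr C^1(\mathcal M)$ is real.

For a semipositive form $\omega=\frac i{2\pi}\sum\omega_{jl}\,\mathrm d\zeta_j\wedge\mathrm d\bar\zeta_l$ and a $(1,0)$-form $\alpha$, put
$$\omega[\xi]=\sum\omega_{jl}\xi_j\bar\xi_l,\qquad|\alpha|_\omega^2=\sup_\xi\big(2\,\mathrm{Re}\,\alpha(\xi)-\omega[\xi]\big)\in[0,\infty].$$
This agrees with our earlier notation when $\omega>0$. By (4), $\sum_a|\partial p_a|^2_\omega=\mathrm{tr}_\omega\theta$, where the trace is read as $+\infty$ if $\omega$ is degenerate.

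### 3.1 A Cramér–Rao inequality

In a local trivialization, the orthonormal basis $S$ is a nonvanishing holomorphic map to $\mathbb C^N$. The form $\omega_k=k^{-1}\mathrm{dd}^c\log|S|^2$ is a Kähler form in $c_1(L)$. The unit vector $e_x=S(x)/|S(x)|$ is defined up to a phase. Introduce the Toeplitz matrix of $f$ and two smooth functions:
$$A=N\int f(x)\,e_xe_x^*\,\mathrm d\beta_k(x),\qquad g_k(x)=e_x^*Ae_x,\qquad q_k(x)=k\,|(A-g_k(x))e_x|^2.$$
The function $g_k$ is the Berezin transform of $f$.

**Lemma 3.1.** *We have*
$$v_k(f)=\int\big(q_k+k(g_k-f)^2\big)\,\mathrm d\beta_k, \tag{9}$$
$$|\partial g_k|^2_{\omega_k}\le q_k, \tag{10}$$
$$\mathrm{dd}^c\log(1+q_k)\ge-2k\,\omega_k. \tag{11}$$

Inequality (10) is the usual quantum Cramér–Rao bound for the family of pure states $(e_x)$.

*Proof.* Orthonormality reads $N\int e_xe_x^*\,\mathrm d\beta_k=I$. Together with (3), this gives
$$\mathrm{Var}\,\Lambda(f)=N\int f^2\,\mathrm d\beta_k-\operatorname{tr}A^2=N\int|(A-f(x))e_x|^2\,\mathrm d\beta_k(x).$$
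Since $(A-g_k(x))e_x$ is orthogonal to $e_x$, we obtain (9).

Let $S'$ be the derivative of $S$ along a $(1,0)$-vector $\xi$, and $S'_\perp$ its component orthogonal to $S$. Then
$$\partial g_k(\xi)=\frac{S^*(A-g_k)S'_\perp}{|S|^2},\qquad k\,\omega_k[\xi]=\frac{|S'_\perp|^2}{|S|^2}.$$
Cauchy–Schwarz gives (10).

Finally, $1+q_k=\big(|S\otimes S|^2+k|S\wedge AS|^2\big)/|S|^4$. The numerator is the squared norm of a holomorphic map, so its logarithm is plurisubharmonic. This proves (11). ∎

### 3.2 The lower bound

We want to pass to the limit in (10). We first record a semicontinuity property.

**Lemma 3.2.** *Let $T_k\to T$ be weakly convergent positive $(1,1)$-currents. Let $\rho_k\ge0$ converge to $\rho$ in $L^1(\lambda)$, and let the $(1,0)$-forms $\alpha_k$ converge weakly to $\alpha$ in $L^2(\lambda)$. Then*
$$\int|\alpha|^2_{T_{\rm ac}}\,\rho\,\mathrm d\lambda\le\liminf_k\int|\alpha_k|^2_{(T_k)_{\rm ac}}\,\rho_k\,\mathrm d\lambda .$$

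*Proof.* View currents as measures with values in Hermitian forms, a form $\omega$ corresponding to $\omega\lambda$. By Lusin's theorem, there are compact sets $K$ with $\lambda(K)$ arbitrarily close to $1$ such that the singular part of $T$ does not charge $K$, and $\rho$, $\alpha$, $T_{\rm ac}$ are continuous on $K$.

The function $\eta=\rho\mathbf 1_K$ is bounded and upper semicontinuous, and $\eta_k=\min(\rho_k,\eta)$ tends to $\eta$ in $L^2(\lambda)$. For a continuous vector field $\xi$,
$$\int|\alpha_k|^2_{(T_k)_{\rm ac}}\rho_k\,\mathrm d\lambda\ge2\,\mathrm{Re}\int\alpha_k(\xi)\,\eta_k\,\mathrm d\lambda-\int\eta\,\mathrm dT_k[\xi].$$
By upper semicontinuity of $\eta$, the lower limit of the right-hand side is at least
$$\int_K\big(2\,\mathrm{Re}\,\alpha(\xi)-T_{\rm ac}[\xi]\big)\rho\,\mathrm d\lambda .$$
Given $\gamma>0$, choose $\xi$ on $K$ to be the maximizer defining $|\alpha|^2_{T_{\rm ac}+\gamma\omega_0}$, and extend it continuously. The last integral is then at least $\int_K|\alpha|^2_{T_{\rm ac}+\gamma\omega_0}\rho\,\mathrm d\lambda$. Let $\lambda(K)\to1$, and then $\gamma\downarrow0$. ∎

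We cannot apply this lemma directly to $\alpha_k=\partial g_k$. Formula (9) controls $q_k$ only where $\beta_k$ has mass, so $g_k$ might do all its variation across thin walls on which $\beta_k$ is tiny. Inequality (11) excludes this: it lets us cut out the set where $q_k$ is large at a small cost in Dirichlet energy.

**Proposition 3.3.** *If $\omega_k\to T$ weakly along a subsequence, then along this subsequence*
$$\liminf_kv_k(f)\ge\int|\partial f|^2_{T_{\rm ac}}\,\mathrm d\mu .$$

*Proof.* By Proposition 2.1, $v_k(f)\le C$ for some constant $C$. We may assume that $v_k(f)$ converges. Norms below are taken in $L^2(\lambda)$ with respect to $\omega_0$.

Fix $R\ge1$, and set
$$u_k=\log(1+q_k),\qquad\chi_k=(1-u_k/R^4)_+ .$$
Multiply (11) by $\min(u_k,R^4)\,\omega_0^{d-1}$ and integrate by parts:
$$\int_{\{u_k<R^4\}}\mathrm du_k\wedge\mathrm d^cu_k\wedge\omega_0^{d-1}\le2kR^4\int\omega_k\wedge\omega_0^{d-1}=2kR^4\int\omega_0^d .$$
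Hence $\|\partial\chi_k\|^2\le2dk/R^4$.

Next, set
$$t_k=\tanh\Big(\frac{\sqrt k}R(g_k-f)\Big),\qquad\tau_k=\frac R{\sqrt k}\,t_k,\qquad a_k=\chi_k(1-t_k^2)\in[0,1].$$
We have $1-a_k\le u_k/R^4+t_k^2\le R^{-2}\big(q_k+k(g_k-f)^2\big)$. By (9) and the bound on $\partial\chi_k$,
$$\int(1-a_k)\,\mathrm d\beta_k\le\frac C{R^2},\qquad\|\tau_k\,\partial\chi_k\|\le\frac{\sqrt{2d}}R. \tag{12}$$
Since $\chi_k\partial\tau_k=a_k\partial(g_k-f)$, we also have
$$\alpha_k:=a_k\,\partial g_k=a_k\,\partial f-\tau_k\,\partial\chi_k+\partial(\chi_k\tau_k). \tag{13}$$

Where $a_k\ne0$, we have $q_k\le e^{R^4}$. So (10) gives $|\alpha_k|^2_{\omega_0}\le e^{R^4}\mathrm{tr}_{\omega_0}\omega_k$, and therefore $\|\alpha_k\|^2\le d\,e^{R^4}$.

Pass to a subsequence along which $\alpha_k\to\alpha^R$ and $\tau_k\partial\chi_k\to r^R$ weakly in $L^2$, and $a_k\to a^R$ weakly-$*$ in $L^\infty$. The last term in (13) tends to zero in the sense of distributions, because $|\chi_k\tau_k|\le R/\sqrt k$. Using (12) and the convergence of $\beta_k$ in total variation, we get
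$$\alpha^R=a^R\partial f-r^R,\qquad\int(1-a^R)\,\mathrm d\mu\le\frac C{R^2},\qquad\|r^R\|\le\frac{\sqrt{2d}}R .$$
Thus $\alpha^R\to\partial f$ in $\mu$-measure as $R\to\infty$.

Apply Lemma 3.2, taking for $\rho_k$ the density of the absolutely continuous part of $\beta_k$. By (10) and (9),
$$\int|\alpha^R|^2_{T_{\rm ac}}\,\mathrm d\mu\le\liminf_k\int q_k\,\mathrm d\beta_k\le\lim_kv_k(f).$$
The map $\alpha\mapsto|\alpha|^2_{T_{\rm ac}}$ is lower semicontinuous at each point, so Fatou's lemma concludes as $R\to\infty$. ∎

### 3.3 Identification of the limit

We use three classical results.

- Every smooth positive probability density $\rho'$ equals $\omega'^d/\omega_0^d$ for a Kähler form $\omega'\in c_1(L)$ (Yau, 1978).
- Every Kähler form in $c_1(L)$ is a uniform limit of forms $\theta/m$, where $\theta$ comes from an embedding with $E=L^m$ (Tian, 1990).
- Every closed positive current $T\in c_1(L)$ satisfies $\int T_{\rm ac}^d\le\int\omega_0^d$ (Boucksom, 2002).

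**Lemma 3.4.** *Let $T\in c_1(L)$ be a closed positive current such that $\int\mathrm{tr}_{T_{\rm ac}}\theta\,\mathrm d\mu\le\kappa$ for every embedding. Then $T_{\rm ac}^d=\rho\,\omega_0^d$ almost everywhere.*

*Proof.* Write $T_{\rm ac}^d=J\omega_0^d$. When $E=L^m$, we have $\kappa=md$. Tian's theorem and Fatou's lemma then give $\int\mathrm{tr}_{T_{\rm ac}}\omega'\,\mathrm d\mu\le d$ for all Kähler forms $\omega'\in c_1(L)$.

By Yau's theorem and the arithmetic-geometric mean inequality, $\int(\rho'/J)^{1/d}\,\mathrm d\mu\le1$ for all smooth positive probability densities $\rho'$. Let $\rho'\to\rho$ almost everywhere. Fatou's lemma and Boucksom's inequality yield
$$\int(J/\rho)^{-1/d}\,\mathrm d\mu\le1,\qquad\int(J/\rho)\,\mathrm d\mu\le\int J\,\mathrm d\lambda\le1 .$$
Now $d\,t^{-1/d}+t\ge d+1$ for $t>0$, with equality only at $t=1$. Hence $J=\rho$ almost everywhere on $\{\rho>0\}$. Since $\int J\,\mathrm d\lambda\le1$, we also have $J=0$ almost everywhere on $\{\rho=0\}$. ∎

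**Proposition 3.5.** *For every probability density $\rho$, the form $\omega_\mu$ exists, is unique $\mu$-almost everywhere, and satisfies $\Delta(\mu)\ge0$. Whenever $\beta_k\to\mu$ in total variation,*
$$\liminf_kv_k(f)\ge D(f):=\int|\partial f|^2_{\omega_\mu}\,\mathrm d\mu. \tag{14}$$

*Proof.* The forms $\omega_k$ have constant mass. Every subsequence therefore has a further subsequence converging to a closed positive current $T\in c_1(L)$. Apply Proposition 3.3 to the functions $p_a$ of an arbitrary embedding, and use (5). This shows that $T$ satisfies the hypothesis of Lemma 3.4, so $T_{\rm ac}^d=\rho\,\omega_0^d$. By Lemma 2.2, a sequence with $\beta_k=\mu$ exists. This proves existence, together with the inequality $\Delta(\mu)\ge0$.

Let $T$ and $T'$ be two solutions. By strict concavity of $\log\det$, their average $T''$ satisfies $(T''_{\rm ac})^d\ge\rho\,\omega_0^d$, strictly so where $\rho>0$ and $T_{\rm ac}\ne T'_{\rm ac}$. Boucksom's inequality forces this set to be negligible. This proves uniqueness, and (14) now follows from Proposition 3.3. ∎

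### 3.4 The upper bound

Inequality (5) bounds only a sum of variances. To isolate $f$, we complete it to an almost isometric map and apply (14) to the other coordinates.

**Proposition 3.6.** *We have $\limsup_kv_k(f)\le D(f)+\frac12\Delta(\mu)\,\mathrm{Lip}(f)^2$.*

*Proof.* The seminorms $\sqrt{v_k}$, $\sqrt D$ and $\mathrm{Lip}$ are bounded by a multiple of the $\mathscr C^1$ norm, uniformly in $k$. We may thus assume that $f$ is smooth.

Take $\ell>\mathrm{Lip}(f)$ and $0<t<1$. The symmetric tensor
$$G=\frac{\ell^2}2\sum_a\mathrm dp_a\otimes\mathrm dp_a-\mathrm df\otimes\mathrm df$$
is a Riemannian metric. By Nash (1954), $(\mathcal M,tG)$ has a $\mathscr C^1$ isometric embedding $h=(h_j)$ into an arbitrarily small Euclidean ball. We claim that, if the ball is small enough, then for all $x,y$,
$$|h(x)-h(y)|^2\le\ell^2\delta(x,y)^2-(f(x)-f(y))^2. \tag{15}$$
The left-hand side is at most $t\,\mathrm{dist}_G(x,y)^2$. By Taylor's formula, the right-hand side is $(1+o(1))\,\mathrm{dist}_G(x,y)^2$ uniformly near the diagonal. So (15) holds on a neighbourhood of the diagonal that does not depend on $h$. Outside it, the right-hand side is at least $(\ell^2-\mathrm{Lip}(f)^2)\delta^2$, which is bounded below. This proves the claim.

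By (3), (4) and (15),
$$v_k(f)+\sum_jv_k(h_j)\le\frac{\ell^2}2\sum_av_k(p_a).$$
Since $|\partial h_j|^2_{\omega_\mu}$ is linear in $\mathrm dh_j\otimes\mathrm dh_j$,
$$\sum_jD(h_j)=t\Big(\frac{\ell^2}2\big(\kappa-\Delta(\mu)\big)-D(f)\Big).$$
Inequalities (5) and (14) give $\limsup_k v_k(f)\le\frac{\ell^2}2\kappa-\sum_jD(h_j)$. Let $t\uparrow1$ and $\ell\downarrow\mathrm{Lip}(f)$. ∎

## 4 Proof of the main results

*Proof of Theorem 1.1.* Apply (3) to each coordinate of $f$ and use Proposition 2.1 to obtain (1). This bound also holds for every tilted measure. So (6) gives, for real $f$,
$$\log\mathbb E\,e^{t(Q_k(f)-\mathbb EQ_k(f))}\le\tfrac12t^2\varepsilon_k\mathrm{Lip}(f)^2,\qquad t\in\mathbb R,$$
and Chernoff's bound yields the tail estimate.

In the invariant case, the nonzero eigenvalues of $\Gamma$ are those of the operator $\sum_{i,j}(s_iz_j)\otimes(s_iz_j)^*$ on $H^0(\mathbb{CP}^d,\mathcal O(k+1))$. This operator commutes with the irreducible action of $\mathrm U(d+1)$, so it is scalar. Proposition 2.1 is then an equality. By (4), so is (1) for $f(x)=\hat x\hat x^*$. ∎

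*Proof of Proposition 1.3.* For $d=1$ we have $\omega_\mu=\rho\,\omega_0$, which gives (a).

If $\rho$ is positive and Lipschitz, the Calabi–Yau equation has a $\mathscr C^2$ solution. Indeed, Chen and He (2012) obtain a $W^{3,p}$ solution when $\log\rho\in W^{1,p}$ with $p>2d$. The integral $\int\omega_\mu^{d-1}\wedge\theta$ then has its cohomological value, which is (b).

For (c), it suffices to show that $\Delta$ is upper semicontinuous in total variation, since it is nonnegative and vanishes on a dense set. Let $\mu_j\to\mu$, with corresponding currents $T_j$, and pass to a subsequence such that $T_j\to T$. Lemma 3.2 gives, for every embedding,
$$\int\mathrm{tr}_{T_{\rm ac}}\theta\,\mathrm d\mu\le\liminf_j\big(\kappa-\Delta(\mu_j)\big)\le\kappa .$$
By Lemma 3.4, $T_{\rm ac}=\omega_\mu$. The first inequality then reads $\limsup_j\Delta(\mu_j)\le\Delta(\mu)$. ∎

*Proof of Theorem 1.2.* Part (i) is Propositions 3.5 and 3.6.

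*Part (ii): convergence of the variance.* We first show that $\mathrm{Var}\,Y_k\to\sigma^2_\mu(f)$. If $\Delta(\mu)=0$, this is (i).

Otherwise, $d=1$ and $\rho>0$ almost everywhere outside a nonempty compact set $F$ disjoint from $K=\operatorname{supp}f$. We may assume $K\neq\emptyset$. Part (i) holds for every embedding, and $\sigma_\mu^2(f)$ does not depend on the embedding. By Proposition 1.3(a), it is enough to find embeddings $\iota_j$ for which $\mathrm{Lip}(f)$ stays bounded and $\int_F\iota_j^*\omega_{\rm FS}\to0$.

Choose $\iota=[z]$, where $z=(1,z_1,\dots,z_n)$ consists of meromorphic functions with poles only at one point of $K$. By Runge's theorem on compact Riemann surfaces (Royden, 1967), a function holomorphic near a proper compact subset is a uniform limit there of global meromorphic functions. Since $\mathcal M$ is connected, $F\cup K\ne\mathcal M$. So there is a meromorphic $h$ with $|h|<1$ on $F$ and $|h|>1$ on $K$. Set
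$$y_j=(1/j,\,h^j),\qquad\iota_j=[1:y_j\otimes z].$$
The map $[y_j\otimes z]$ is an embedding, being the Segre product of $[y_j]$ and $\iota$. Since $|y_j\otimes z|\ge1/j$, the image of $\iota_j$ avoids the point $[1:0]$. Projecting from that point shows that $\iota_j$ is an embedding.

Near $F$, the holomorphic maps $y_j\otimes z$ tend uniformly to zero, so $\int_F\iota_j^*\omega_{\rm FS}\to0$. Next, write a unit representative of $\iota_j(x)$ as $(a_x,\,b_x\,\hat y_j(x)\otimes\hat x)$, with $a_x,b_x\ge0$ and $a_x^2+b_x^2=1$. The chordal distance $\delta_j$ of $\iota_j$ satisfies
$$1-\delta_j(x,x')^2\le\Big(a_xa_{x'}+b_xb_{x'}\sqrt{1-\delta(x,x')^2}\Big)^2\le1-b_x^2\,\delta(x,x')^2 .$$
For $x\in K$ we have $b_x^2\ge1/2$. If $f(x)\ne f(x')$, one of the two points lies in $K$. So the Lipschitz constant of $f$ for $\delta_j$ is at most $\sqrt2$ times that for $\delta$, as required.

*Part (ii): the Gaussian limit.* Let $c_k=N_k^{-1/2+1/(2d)}\le1$ and $F_k(t)=\log\mathbb E\,e^{tY_k}$. Then $F_k(0)=F_k'(0)=0$ and, by (6),
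$$F_k''(t)=c_k^2\,\mathrm{Var}_{tc_k}\Lambda(f).$$
Since $N_k\varepsilon_k\to0$, estimate (7) shows that the measures $e^{tc_kf}\nu_k$ also satisfy the hypothesis of the theorem, with the same limit $\mu$. The previous step therefore gives $F_k''(t)\to\sigma^2_\mu(f)$ for every $t$. By (1), $F_k''$ is bounded uniformly in $k$ and $t$. Hence $F_k(t)\to t^2\sigma_\mu^2(f)/2$, which implies (2).

*Part (iii).* Once the variance of $\Lambda(f)$ is known to grow, this is an instance of the theorem of Soshnikov (2002). Here is a direct argument. By (i), $\mathrm{Var}\,Y_k$ is bounded away from zero for large $k$. Also $c_k\to0$, because $d\ge2$. By (6) and (8), the second derivative of the log-Laplace transform of $Y_k/\sqrt{\mathrm{Var}\,Y_k}$ tends to $1$ locally uniformly.

*The converse.* Take smooth positive probability measures $\mu_j\to\mu$ in total variation. They have zero defect, so their balanced ensembles satisfy $\sum_av_k(p_a)\to\kappa$ for each fixed $j$. In degree $k$, use the balanced ensemble of $\mu_{j(k)}$, with $j(k)\to\infty$ slowly enough. Then $\beta_k\to\mu$ and
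$$\sum_av_k(p_a)\longrightarrow\kappa>\kappa-\Delta(\mu)=\sum_aD(p_a).$$
If (2) held for every $p_a$, the tail bound of Theorem 1.1 would give $v_k(p_a)\to D(p_a)$ for every $a$, a contradiction. ∎

*Proof of Corollary 1.4.* Apply Theorems 1.1 and 1.2 with $\beta_{k,\nu_k}=\mu$. ∎

*Proof of Corollary 1.5.* Take $\phi_0=\phi$, so that $\mu_{\rm eq}=\lambda$ and $\Delta(\lambda)=0$. By Theorem 1.2, it suffices to prove that $\beta_{k,\nu}\to\lambda$ in total variation. We adapt the classical upper bound for Christoffel functions (see Máté et al., 1991).

Let $w>0$ be the density of the absolutely continuous part of $\nu$, and let $B^0$ be the Bergman kernel of the smooth pair $(k\phi,\lambda)$. It is known (Tian, 1990; Ma and Marinescu, 2015) that $B^0(x,x)/N_k\to1$ uniformly, and that
$$|B^0(x,y)|\le Ck^de^{-c\sqrt k\,\delta(x,y)}.$$
Thus $|B^0(x,\cdot)|^2/B^0(x,x)$ is a probability density for $\lambda$, with an integrable radial majorant at scale $k^{-1/2}$. Lebesgue's differentiation theorem for measures gives
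$$m_k(x):=\int\frac{|B^0(x,y)|^2}{B^0(x,x)}\,\mathrm d\nu(y)\longrightarrow w(x)\qquad\lambda\text{-almost everywhere.}$$
Testing the extremal property $B(x,x)=\sup_s|s(x)|^2/\|s\|^2_{L^2(\nu)}$ on $s=B^0(\cdot,x)$ yields $B(x,x)\ge B^0(x,x)/m_k(x)$. The density $\rho_k=wB(x,x)/N_k$ therefore satisfies $\liminf_k\rho_k\ge1$ almost everywhere. Both measures have mass one, so
$$\|\beta_{k,\nu}-\lambda\|_{\rm TV}=2\int(1-\rho_k)_+\,\mathrm d\lambda\longrightarrow0 .\qquad∎$$

## 5 A detailed example: the Riemann sphere

Take $\mathcal M=\mathbb S^2\simeq\mathbb{CP}^1$ and $L=E=\mathcal O(1)$. Then $N=k+1$, $N_k'=N+1$, and the Euclidean distance in $\mathbb R^3$ is $2\delta$.

Let $\mu$ be any probability measure without atoms. In a stereographic coordinate, its balanced ensemble has law proportional to
$$\prod_{i<j}|\zeta_i-\zeta_j|^2\prod_{i=1}^N\frac{\mathrm d\mu(\zeta_i)}{\sum_l|s_l(\zeta_i)|^2},$$
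where $(s_l)$ is the basis of polynomials of degree less than $N$ given by Lemma 2.2. For the uniform measure, this is the spherical ensemble. For the uniform measure on the equator, it is the circular unitary ensemble.

If $f$ is $\ell$-Lipschitz for the Euclidean distance, Corollary 1.4 reads
$$\mathbb E\Big|\frac1N\sum_{i=1}^Nf(X_i)-\int f\,\mathrm d\mu\Big|^2\le\frac{2\ell^2}{N(N+1)} .$$
Suppose now that $f$ is $\mathscr C^1$, and that $\mu$ has a density which is positive almost everywhere near the support of $f$. Then
$$\sum_{i=1}^Nf(X_i)-N\int f\,\mathrm d\mu\xrightarrow{(d)}\mathcal N\Big(0,\frac1{4\pi}\int_{\mathbb S^2}|\nabla f|^2\,\mathrm dA\Big).$$
The limit does not depend on $\mu$.

For comparison, let $\rho$ equal $3/2$ on one hemisphere and $1/2$ on the other. Consider the weighted estimator $N^{-1}\sum_i f(X_i)\rho(X_i)$ under the spherical ensemble. The number of nodes in a hemisphere has variance asymptotic to $\frac12\sqrt{N/\pi}$ (Alishahi and Zamani, 2015). Already for $f=1$, the mean squared error is therefore of order $N^{-3/2}$. The balanced rule integrates constants exactly, and its mean squared error is $O(N^{-2})$ for all Lipschitz functions.

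## 6 Conclusion and perspectives

The fast rate of Bergman quadrature comes from a count of holomorphic sections, and it holds for every reference measure. When the limit of the one-point function has zero defect, that limit alone determines the Gaussian fluctuations.

Two limitations remain. First, for $d\ge2$, we do not know whether every positive continuous density has zero defect. For a density with positive defect, we prove the rate and asymptotic normality, but only two-sided bounds on the limiting variance.

Second, the balanced basis has to be computed, for instance by Donaldson's iteration. This requires integrals against $\mu$, though no evaluation of $f$. The method is therefore best suited to expensive integrands, or to many integrands with one target measure. Theorem 1.1 still bounds the variance when the basis is only approximately balanced, and the bias is then $\int f\,\mathrm d(\beta_{k,\nu}-\mu)$. It would be useful to know how many iterations make this bias smaller than the fluctuations.
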